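# The Price of Unbiased Fourier Features for Indefinite Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed spectral measures give unbiased random Fourier features for indefinite kernels. On bounded data, the kernel determines neither the measure nor the way it is sampled. We ask how small the variance can be, as the dimension $d$ grows, when both are chosen optimally. For a kernel $F(\|x-x'\|^2/4)$ on the unit sphere, with $F$ analytic at $0$, we find the exact exponential growth rate in terms of the complex singularities of $F$. Independent sampling achieves subexponential variance if and only if $F$ continues analytically to the half-plane $\operatorname{Re}w>0$. For subexponentially many arbitrarily coupled frequencies, the half-plane is replaced by the disc $|w-1|<1$. The best rate is attained by $O(d)$ frequencies on one random line, whereas coupling $o(d)$ frequencies never improves on the independent rate. The lower bounds hold for every continuous $F$ and come from an inequality that limits cancellation among ridge functions.

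## 1 Introduction

Many similarity functions in use, such as the hyperbolic tangent kernel, are not positive definite (PD). Random Fourier features [2] do not apply to them directly. Pennington et al. [3] replace the kernel by a PD surrogate, which introduces bias. Liu, Huang, Chen and Suykens [1] remove the bias by sampling the two parts of a *signed* spectral measure. They apply this to dot-product kernels on $\ell_2$-normalized data, which are functions of $\|x-x'\|\in[0,2]$ and are extended by zero beyond that range.

Two choices in this construction are free. Any other extension gives the same kernel on the data, but a different measure. The frequencies may also be dependent. For a kernel that is PD in every dimension, independent sampling already has dimension-free variance. For a signed measure there is no such guarantee, so we ask: *with the best extension and the best coupling, how does the variance of unbiased Fourier features depend on the dimension?*

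The question is specific to unbiased estimation. Every continuous $F$ is uniformly close to a polynomial in $e^{-w}$, that is, to a signed mixture of Gaussians. So any fixed tolerance for bias makes the variance independent of $d$.

Our contributions are as follows.

- In Section 3.1, we determine the exponential growth rate of the optimal variance, both for independent sampling and for all couplings of subexponential size.
- In Section 3.2, we attain the optimal rate with $O(d)$ collinear frequencies. Their variance is bounded in $d$ for some kernels on which every independent scheme has exponential variance.
- In Section 4, we compute the rates for the hyperbolic tangent kernel and the least total mass of the polynomial kernel used in [1]. We also show that the two-layer ReLU neural tangent kernel (NTK) has no unbiased Fourier features of uniformly bounded variance when $d\ge15$.

## 2 Preliminaries and Related Works

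### 2.1 Signed measures and Fourier blocks

Let $d\ge2$. As $x,x'$ range over the unit sphere, $z=(x-x')/2$ fills the closed unit ball $\mathbb B^d$. We write $k(x,x')=F(\|z\|^2)$, where $F:[0,1]\to\mathbb R$ is continuous, not identically zero, and independent of $d$. A dot-product kernel $\kappa(x^\top x')$ has $F(w)=\kappa(1-2w)$.

**Definition 1.** A *$q$-block* is a random function
$$h(z)=\sum_{j=1}^q a_j\cos(\omega_j^\top z),$$
where the $a_j\in\mathbb R$ and $\omega_j\in\mathbb R^d$ have an arbitrary joint law. It is *unbiased* if $\mathbb Eh(z)=F(\|z\|^2)$ on $\mathbb B^d$. With $\inf\emptyset=\infty$, put
$$V_{d,q}=\inf_{h\text{ unbiased}}\ \sup_{z\in\mathbb B^d}\mathbb Eh(z)^2 .$$

A block is an indefinite inner product of $2q$ features. Its second moment and its variance differ by at most $\|F\|_\infty^2$. The algorithm of [1] averages independent copies of a $2$-block.

Clearly $V_{d,q}\ge\|F\|_\infty^2$, and $V_{d,q}$ is nonincreasing in $q$. It is nondecreasing in $d$, by restriction to a subspace.

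Let $M_d$ be the infimum of the total mass $\|\mu\|$ over signed measures with $\int\cos(\omega^\top z)\,\mu(d\omega)=F(\|z\|^2)$ on $\mathbb B^d$. Then $V_{d,1}=M_d^2$. Indeed, one can sample $\omega\sim|\mu|/\|\mu\|$ with weight $\pm\|\mu\|$. Conversely, a $1$-block gives the measure $\mathbb E[a\delta_\omega]$, of mass at most $(\mathbb Eh(0)^2)^{1/2}$.

### 2.2 Slicing

Write $(a)_n=a(a+1)\cdots(a+n-1)$, and let $B_{a,b}$ denote a Beta variable. For $\xi$ uniform on $S^{d-1}$, the variable $\xi_1^2$ has the law of $B_{1/2,(d-1)/2}$. Define
$$T_m=\prod_{j=0}^{m-1}\Big(1+\frac{s}{j+1/2}\frac{d}{ds}\Big),\qquad\text{so that}\qquad T_ms^n=\frac{(n+1/2)_m}{(1/2)_m}s^n .$$
If $d=2m+1$ and $F\in C^m[0,1]$, then
$$F(\|z\|^2)=\mathbb E\,g(\xi^\top z),\qquad g(t)=T_mF(t^2).\tag{2.1}$$
This is the turning bands, or slicing, formula [6–8]. It holds for monomials, and hence in general by density.

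With $\phi(y)=y^{-1/2}F(1/y)$, we also have
$$T_mF(s)=\frac{s^{1/2}}{(1/2)_m}\frac{d^m}{ds^m}\big[s^{m-1/2}F(s)\big],\qquad \phi^{(m)}(y)=\frac{(-1)^m(1/2)_m}{y^{m+1/2}}\,T_mF(1/y).\tag{2.2}$$
These are identities between differential operators, so it suffices to check them on monomials. If $F$ is analytic at $s>0$, the Taylor series of $\phi$ at $1/s$ gives, for small $\zeta$,
$$\sum_{m\ge0}\frac{(1/2)_m}{m!}\,T_mF(s)\,\zeta^m=(1-\zeta)^{-1/2}F\Big(\frac s{1-\zeta}\Big).\tag{2.3}$$

### 2.3 Gegenbauer polynomials and exponential sums

For $d\ge3$, let $P_\ell$ and $Q_\ell$ be the Gegenbauer polynomials of $S^{d-1}$ and $S^{d+1}$, normalized to equal $1$ at $1$. Put $A_\ell=\binom{\ell+d-1}{\ell}$ and $N_\ell=A_\ell-A_{\ell-2}$, with $A_{-1}=A_{-2}=0$. We use the following standard facts [12, 13].

- **(G1)** $|P_\ell|\le1$ on $[-1,1]$, and $\mathbb E[P_\ell(\xi_1)P_j(\xi_1)]=\delta_{\ell j}/N_\ell$.
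- **(G2)** $(2\ell+d-2)\,xP_\ell=(\ell+d-2)P_{\ell+1}+\ell P_{\ell-1}$.
- **(G3)** The kernel $P_\ell(u^\top v)$ is PD on $S^{d-1}$. Every product of the $P_\ell$ is a nonnegative combination of the $P_j$.
- **(G4)** $A_nQ_n=\sum_{\ell\le n,\ n-\ell\text{ even}}N_\ell P_\ell$.

We also use the Turán–Nazarov inequality [14]. There is an absolute constant $A\ge1$ such that, for $p(r)=\sum_{j=1}^nc_je^{\mathrm i\lambda_jr}$ with real $\lambda_j$, any interval $I$, and any $E\subset I$ of positive measure,
$$\sup_I|p|\le(A|I|/|E|)^{n-1}\sup_E|p|.\tag{2.4}$$

### 2.4 Related works

Schoenberg [11] identified the radial functions that are PD in all dimensions as the mixtures of Gaussians. Their profiles are holomorphic in the right half-plane.

For signed measures, Luo et al. [4] make the frequencies of [1] orthogonal and compute the change in variance. Wang, Langrené and Chen [5] sample from $|\mu|$, and note that the zero extension of $(1-\|z\|^2)^p$ has infinite mass in high dimension. Both start from a given measure.

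Slicing is the closest earlier work on the algorithmic side. It goes back to Matheron [6], and Hertrich [7] combined it with one-dimensional Fourier sums. Its relation to spectral measures is developed in [8]. Hertrich, Jahn and Quellmalz [9] prove dimension-free variance bounds for PD, Riesz and thin-plate kernels, and give a series for the variance of a power-series profile. Rux, Hertrich and Neumayer [10] bound the variance by the cosine coefficients of the slice. These works do not give lower bounds over all estimators.

Exponential lower bounds for ridge approximation and for Fourier norms are known for specially constructed, dimension-dependent radial functions [18, 19]. Here the profile is fixed and easy to approximate.

Our proof borrows the Gegenbauer decomposition of ridge functions on the ball [15, 16], and the trace–rank inequality behind Vybíral's variant of the Schur product theorem [17]. To our knowledge, the two growth rates and the optimality of slicing among couplings are new.

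## 3 Model

### 3.1 Answer to the question

For $\Lambda\ge1$, define a rounded cone and an oval in $\mathbb C$:
$$\mathcal C_\Lambda=\{w:\ \Lambda\operatorname{dist}(w,[0,1])<|w|\},\qquad \mathcal O_\Lambda=\{w:\ |w-1|+\sqrt{1-\Lambda^{-2}}\,|w|<1\}.$$
Both are open and convex, contain $(0,1]$, and shrink as $\Lambda$ grows. The set $\mathcal C_1$ is the half-plane $\operatorname{Re}w>0$, and $\mathcal O_1$ is the disc $|w-1|<1$. Put
$$\Lambda_{\rm iid}=\inf\{\Lambda\ge1: F|_{(0,1)}\text{ extends holomorphically to }\mathcal C_\Lambda\},$$
and define $\Lambda_{\rm opt}$ in the same way with $\mathcal O_\Lambda$.

**Theorem 1.** *Let $(q_d)$ be positive integers, and let $\Gamma=\limsup_{d\to\infty}V_{d,q_d}^{1/d}$.*

*(i) **Small blocks:** If $q_d=o(d)$, then $\Gamma\ge\Lambda_{\rm iid}$.*

*(ii) **Arbitrary couplings:** If $\log q_d=o(d)$, then $\Gamma\ge\Lambda_{\rm opt}$.*

*(iii) **Attainment:** Let $F$ be analytic at $0$. Then equality holds in (i). There is a constant $C_F$ such that equality holds in (ii) whenever $q_d\ge C_Fd$.*

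*(iv) **Closed form:** If $F$ extends meromorphically to $\mathbb C$, then the upper limits in (iii) are limits, and*
$$\Lambda_{\rm iid}=\sup_w\frac{|w|}{\operatorname{dist}(w,[0,1])},\qquad \Lambda_{\rm opt}=\sup_w\Big(1-\frac{(1-|w-1|)_+^2}{|w|^2}\Big)^{-1/2}.$$
*Here $w$ ranges over the poles of $F$, and an empty supremum is $1$.*

*Proof.* See Appendix D.

**Remark.** (i) For $F$ analytic at $0$, the case $q_d=1$ gives the growth of the least total mass over all extensions: $\limsup M_d^{2/d}=\Lambda_{\rm iid}$.

(ii) For such $F$ and fixed $\varepsilon>0$, variance at most $\varepsilon^2$ can be reached without bias by $e^{o(d)}$ frequencies if and only if $F$ extends to the disc $|w-1|<1$. Necessity follows from part (ii). For sufficiency, average independent copies of the blocks in part (iii).

The difficulty in the lower bounds is that dependent terms may have huge coefficients that cancel. The next result compares a sum of ridge functions with the sum obtained by aligning all their directions. Let $p_n$ be the orthonormal polynomials of the probability density $\rho(t)\propto(1-t^2)^{(d-1)/2}$ on $[-1,1]$, and write $\hat g(n)=\int gp_n\rho$.

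**Theorem 2.** *Let $d\ge3$, let $u_1,\dots,u_q\in S^{d-1}$, and let $f_1,\dots,f_q$ be even continuous real functions on $[-1,1]$. With $g=\sum_jf_j$,*
$$\sum_{n\ge0}\frac{\hat g(n)^2}{1+n}\le K_{d,q}\ \operatorname*{avg}_{z\in\mathbb B^d}\Big(\sum_{j=1}^qf_j(u_j^\top z)\Big)^2,\qquad K_{d,q}=q\exp\big(6d^{3/4}\log^{1/4}(2q)\big).$$

*Proof.* See Appendix A.

No separation of the directions is assumed, and $K_{d,q}=e^{o(d)}$ whenever $q=e^{o(d)}$. Theorem 2 yields explicit bounds in a fixed dimension.

**Proposition 1.** *Let $m\ge1$, $d=2m+5$ and $V_{d,q}<\infty$. Then $F\in C^{m-1}(0,1)$. If $F\in C^m(0,1)$, then for $0<s<1$ and $R\ge1$,*
$$|T_mF(s)|^2\le20d^6K_{d,q}\,s^{-3/2}(1-s)^{-m-3}\,V_{d,q},\tag{3.1}$$
$$|T_mF(s)|^2\le40d^6K_{d,q}R^3(2AR)^{4q}\,s^{-3/2}(1-s/R^2)^{-m-3}\,V_{d,q}.\tag{3.2}$$

*Proof.* See Appendix B.

### 3.2 Randomized feature map

The optimal block is a Fourier slicing scheme in the sense of [7], with one extra random frequency that removes the truncation bias. Write $\|f\|_{C^1}=\|f\|_\infty+\|f'\|_\infty$ on $[-1,1]$. By Parseval and Cauchy–Schwarz, an even $C^1$ function has an expansion
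$$f(t)=\sum_{j\ge0}r_j\cos(\pi jt),\qquad\|r\|_1\le\|f\|_{C^1}.\tag{3.3}$$

> **Algorithm 1: collinear unbiased features.**
> Put $m=\lfloor d/2\rfloor$. If $d$ is even, append a zero coordinate to the data.
> 1. Set $g(t)=T_mF(t^2)$.
> 2. Find $p(t)=\sum_{j=0}^Nc_j\cos(jt)$ with $\|g-p\|_{C^1}\le1$.
> 3. Expand $g-p$ as in (3.3). Draw an index $J$ with $\Pr(J=j)=|r_j|/\|r\|_1$, and an independent uniform $\xi\in S^{2m}$.
> 4. Return $h(z)=p(\xi^\top z)+\|r\|_1\operatorname{sign}(r_J)\cos(\pi J\xi^\top z)$. Omit the last term if $r=0$.

**Proposition 2.** *Let $F$ be holomorphic near $[0,1]$. Step 2 can be carried out with $N+2\le C_Fd$, and $h$ is unbiased. The following bounds hold on $\mathbb B^d$, with $C$ depending only on $F$ and $\Lambda$.*

*(i) **Optimal rate:** $\mathbb Eh(z)^2\le Cd^{3/2}\Lambda^d$ for every $\Lambda>\Lambda_{\rm opt}$.*

*(ii) **Dimension-free bound:** With $\beta_n=\max_{[0,1]}|w^nF^{(n)}(w)|/n!$,*
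$$\mathbb Eh(z)^2\le1+2\sum_{n\ge0}(2n+1)\beta_n^2 .$$
*The series converges if $F$ is holomorphic near the closed disc $|w-1|\le1$.*

*(iii) **One frequency:** Taking $p=0$ in place of Step 2 gives an unbiased $1$-block with $h(z)^2\le Cd\Lambda^d$ for every $\Lambda>\Lambda_{\rm iid}$.*

*Proof.* See Appendix C.

## 4 Examples

**Hyperbolic tangent kernel on the sphere:** For $\tanh(a\,x^\top x'+b)$ with $a>0$, the poles of $F$ nearest the real axis are $(a+b\pm\mathrm i\pi/2)/(2a)$. They decide both rates, because the domains are convex and symmetric about that axis. For $b\le a$, Theorem 1 gives
$$\Lambda_{\rm iid}=\sqrt{1+4(a+b)_+^2/\pi^2}.$$
Independent sampling can have subexponential variance exactly when $a+b\le0$. For coupled sampling the condition is $(a-b)^2+\pi^2/4\ge4a^2$. For $b=0$, the formulas give these rounded values.

| $a$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
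| $\Lambda_{\rm iid}$ | 1.049 | 1.185 | 1.619 | 2.736 |
| $\Lambda_{\rm opt}$ | 1 | 1.003 | 1.220 | 1.970 |

**Rational kernels:** The kernel $1/(5+x^\top x')$ has its pole at $w=3$. The best blocks of size $o(d)$ have variance $(3/2)^{d+o(d)}$, while Algorithm 1 has bounded variance.

For $1/(2+x^\top x')$ we get $\Lambda_{\rm iid}=3$ and $\Lambda_{\rm opt}=3/\sqrt8$. The even and odd terms of its Maclaurin series give a positive decomposition $k=k_+-k_-$ with $k_+(x,x)+k_-(x,x)=1$ in every dimension. So a dimension-free positive decomposition does not imply efficient unbiased Fourier features.

**Polynomial kernel on the sphere:** The experiments of [1] use $F(w)=(1-w)^2$. Its zero extension has infinite mass for $d\ge5$ [5]; the mass computation in [1] omits the polar factor $\|\omega\|^{d-1}$. The best extension has
$$M_d=\frac{(d-1)(d-3)}3\qquad(d\ge6).$$

To see this, note that $F(\|z\|^2)=\mathbb Eg(\xi^\top z)$ in dimension $d$ for $g(t)=1-2dt^2+\frac{d(d+2)}3t^4$. The map $g\mapsto F$ is an Abel integral, and so is injective. Averaging over rotations therefore shows that every representing measure satisfies $\int\cos(\|\omega\|t)\,\mu(d\omega)=g(t)$ on $[0,1]$. Hence $\|\mu\|\ge g(1)=(d-1)(d-3)/3$.

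Conversely, the coefficients of $g$ in (3.3) are
$$r_0=\frac{(d-3)(d-5)}{15},\qquad r_j=(-1)^j\frac{8d}{\pi^2j^2}\Big[\frac{d+2}3\Big(1-\frac6{\pi^2j^2}\Big)-1\Big].$$
They alternate in sign for $d\ge6$, so $\|r\|_1=g(1)$. Spreading the weight $r_j$ uniformly over the sphere of radius $\pi j$ gives an optimal measure. Thus $V_{d,1}\sim d^4/9$, while Proposition 2(ii) bounds the second moment of Algorithm 1 by $14.5$.

**Arc-cosine kernels and the NTK:** Consider
$$\kappa_0(u)=1-\tfrac1\pi\arccos u,\qquad\kappa_1(u)=u\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2},$$
and the NTK $u\kappa_0+\kappa_1$. Near $w=1$ their profiles equal $(1-w)^\gamma H(w)$, with $H$ analytic and $H(1)\ne0$. Here $\gamma=1/2$ for $\kappa_0$ and the NTK, and $\gamma=3/2$ for $\kappa_1$.

It follows that $|T_mF(s)|\asymp(1-s)^{\gamma-m}$ as $s\to1$. This contradicts (3.1) when $m>3+2\gamma$. Hence $V_{d,q}=\infty$ for **every** $q$ once $d\ge15$ for $\kappa_0$ and the NTK, and once $d\ge19$ for $\kappa_1$. These kernels are PD on the sphere and have their usual neural features, so the obstruction is specific to Fourier blocks.

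## 5 Conclusion

The cost of unbiased Fourier features in high dimension is set by the complex singularities of the radial profile. Independent sampling pays for singularities in a half-plane, and optimal coupling pays only for those in a disc.

The exact rate remains open for blocks of size $cd$ with small $c$, and for blocks of exponential size. Our upper bounds assume analyticity at the origin. Features that are not shift-invariant, such as random Maclaurin features [20], lie outside the model.

## Appendix

- Appendix A proves the ridge inequality.
- Appendix B derives the bounds in a fixed dimension.
- Appendix C analyzes Algorithm 1.
- Appendix D combines these results to prove Theorem 1.

### A. Proof of Theorem 2

**Lemma A.1.** *Let $n\ge1$ and $0<\tau\le\min\{n/8,(d-1)/16\}$. There is a real $x$ such that*
$$e^{-4\tau}\le P_\ell(x)\le e^{-\tau\ell^2/n^2}\qquad(0\le\ell\le n).$$

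*Proof.* Put $D=d-2$ and
$$\eta=\frac{\tau(D+1)}{n(n+D)},\qquad x=1-\eta,\qquad\gamma_\ell=\eta\,\frac{2\ell+D+1}{D+1}.$$
For $\ell<n$ we have $\gamma_\ell\le2\tau/n\le1/4$. Let $\delta_\ell=1-P_{\ell+1}(x)/P_\ell(x)$. Then $\delta_0=\gamma_0=\eta$. By (G2) and direct calculation,
$$(\ell+D)\delta_\ell=(2\ell+D)\eta+\frac{\ell\,\delta_{\ell-1}}{1-\delta_{\ell-1}},\qquad(\ell+D)\gamma_\ell=(2\ell+D)\eta+\ell\gamma_{\ell-1}.$$

We show by induction that $\gamma_\ell\le\delta_\ell\le2\gamma_\ell$ for $\ell<n$. This also ensures that the ratios are defined. The lower bound is immediate. For the upper bound, use $\delta/(1-\delta)\le\delta+2\delta^2$ on $[0,1/2]$, together with
$$8\ell\gamma_{\ell-1}^2\le16\tau\gamma_{\ell-1}\le(D+1)\gamma_{\ell-1}\le(2\ell+D)\eta .$$

Now $P_\ell(x)=\prod_{j<\ell}(1-\delta_j)$, and $e^{-2\delta}\le1-\delta\le e^{-\delta}$ on $[0,1/2]$. The lemma follows from
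$$\sum_{j<\ell}\gamma_j=\tau\,\frac{\ell(\ell+D)}{n(n+D)}\in[\tau\ell^2/n^2,\ \tau].\qquad\square$$

**Lemma A.2.** *For even $n\ge0$ and $b\in\mathbb R^q$,*
$$\Big(\sum_jb_j\Big)^2\le(1+n)K_{d,q}\sum_{i,j}b_ib_jQ_n(u_i^\top u_j).$$

*Proof.* Write $\mathcal E(p)=\sum_{i,j}b_ib_jp(u_i^\top u_j)$ and $E_\ell=\mathcal E(P_\ell)\ge0$. The left side is $E_0$, which we may assume is positive. By (G4),
$$A_n\,\mathcal E(Q_n)=\sum_{\ell\le n,\ \ell\text{ even}}N_\ell E_\ell.\tag{A.1}$$
We have $N_\ell\ge A_\ell-A_{\ell-1}\ge A_\ell/(1+\ell)$ and $A_n/A_\ell=\prod_{i=1}^{d-1}\frac{n+i}{\ell+i}$. Therefore
$$A_n/N_\ell\le(1+n)(n/\ell)^d\qquad(1\le\ell\le n).\tag{A.2}$$

The number of directions enters through
$$E_\ell\le q\,\mathcal E(P_\ell P_r^2)\qquad(\ell,r\ge0).\tag{A.3}$$
To prove this, use (G3) to choose unit vectors $v_i,y_i\in\mathbb R^q$ with $v_i^\top v_j=P_r(u_i^\top u_j)$ and $y_i^\top y_j=P_\ell(u_i^\top u_j)$. Each $q\times q$ matrix $X_\alpha=\sum_ib_iy_{i\alpha}v_iv_i^\top$ satisfies $(\operatorname{tr}X_\alpha)^2\le q\|X_\alpha\|_{\rm F}^2$. Summing over the coordinates $\alpha$ gives (A.3).

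Put $\epsilon=(\log(2q)/d)^{1/4}$, so that $K_{d,q}=qe^{6\epsilon d}$.

*Case 1: $n\le8\epsilon^2d$.* By (A.1), $E_0\le A_n\mathcal E(Q_n)$. Moreover,
$$A_n\le\binom{n+d}n=\sum_j\binom nj\binom dj\le\sum_j\frac{(nd)^j}{j!^2}\le e^{2\sqrt{nd}}\le e^{6\epsilon d}.$$

*Case 2: $n\ge2$ and $\epsilon>1/8$.* Take $r=n/2$ and expand $P_r^2=\sum_jc_jP_j$. By (G1), $c_j\le N_j/N_r$. Then (A.3) with $\ell=0$, (A.1) and (A.2) give
$$E_0\le q\,(A_n/N_r)\,\mathcal E(Q_n)\le q(1+n)2^d\,\mathcal E(Q_n).$$
This suffices, since $2^d\le e^{6\epsilon d}$.

*Case 3: $n>8\epsilon^2d$ and $\epsilon\le1/8$.* Take $x$ from Lemma A.1 with $\tau=\epsilon^2d$, and let $r=\lceil\epsilon n\rceil$. Then $qP_r(x)^2\le qe^{-2\epsilon^4d}<1$. Let $\ell$ attain
$$T=\max\{E_j/P_j(x):\ j\le n,\ j\text{ even}\}\ge E_0>0 .$$

Suppose that $\ell+2r\le n$. By (G3), $P_\ell P_r^2=\sum_jc_jP_j$ with $c_j\ge0$, where the sum is over even $j\le n$. Then (A.3) gives
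$$TP_\ell(x)=E_\ell\le q\sum_jc_jE_j\le qT\sum_jc_jP_j(x)=qP_r(x)^2\cdot TP_\ell(x),$$
which is impossible.

Hence $\ell\ge n-2r+2\ge(1-2\epsilon)n$. By Lemma A.1, (A.1) and (A.2),
$$E_0\le T\le e^{4\tau}E_\ell\le(1+n)\,e^{4\epsilon^2d}(1-2\epsilon)^{-d}\,\mathcal E(Q_n)\le(1+n)e^{6\epsilon d}\,\mathcal E(Q_n).\qquad\square$$

*Proof of Theorem 2.* The first $d$ coordinates of a uniform point of $S^{d+1}$ are uniform on $\mathbb B^d$. The Funk–Hecke formula on $S^{d+1}$ therefore gives
$$\operatorname*{avg}_{\mathbb B^d}\ p_n(u^\top z)\,p_l(v^\top z)=\delta_{nl}Q_n(u^\top v).$$
So the average in the theorem equals $\sum_n\sum_{i,j}\hat f_i(n)\hat f_j(n)Q_n(u_i^\top u_j)$. The odd coefficients vanish. For each even $n$, apply Lemma A.2 with $b_j=\hat f_j(n)$, and then sum over $n$. $\square$

### B. Proof of Proposition 1

**A deterministic bound.** Fix $h(z)=\sum_{j\le q}a_j\cos(\omega_j^\top z)$ and put $g(t)=\sum_ja_j\cos(\|\omega_j\|t)$. Define
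$$\tilde g(t)=\mathbb E\,g\big(t\sqrt{B_{m+1/2,\,2}}\big)=\int_{-1}^1g(tv)\chi(v)\,dv,\qquad\chi(v)=(m+\tfrac12)(m+\tfrac32)v^{2m}(1-v^2).$$
The product of independent variables $B_{1/2,m}$ and $B_{m+1/2,2}$ has the law of $B_{1/2,m+2}$, which is that of $\xi_1^2$. Hence
$$\mathbb E_\xi\,h(\sqrt w\,\xi)=\mathbb E\,\tilde g\big(\sqrt{wB_{1/2,m}}\big).\tag{B.1}$$

For $0<t<1$ we have $\tilde g(t)=\int g\psi\rho$, where $\psi(x)=\chi(x/t)/(t\rho(x))$ on $[-t,t]$ and $\psi=0$ elsewhere. The function $\psi$ is Lipschitz.

The Gegenbauer equation reads $-((1-x^2)\rho p_n')'=n(n+d)\rho p_n$. Integration by parts and Bessel's inequality for the orthogonal system $(p_n')$ give
$$\sum_n(1+n)\hat\psi(n)^2\le\int\big(\psi^2+(1-x^2)\psi'^2\big)\rho\le20d^6t^{-3}(1-t^2)^{-m-3}.$$
The last step uses $|\chi|\le d^2$, $|\chi'|\le d^3$, $|\rho'/\rho|\le d/(1-x^2)$ and $\rho\ge\frac12(1-x^2)^{m+2}$.

Apply Cauchy–Schwarz and Theorem 2 to the rescaled function $h(R\,\cdot)$. For $0<t<R$ this gives
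$$\tilde g(t)^2\le20d^6K_{d,q}(R/t)^3(1-t^2/R^2)^{-m-3}\operatorname*{avg}_{R\mathbb B^d}h^2.\tag{B.2}$$

**Taking expectations.** Now let $h$ be an unbiased block with $\mathbb Eh(z)^2\le V$ on $\mathbb B^d$. By (B.2) with $R=\min\{1,2t\}$, the quantity $\mathbb E\tilde g(t)^2$ is bounded on $(0,t_0]$ for each $t_0<1$. So $G(s)=\mathbb E\tilde g(\sqrt s)$ is well defined, and Fubini's theorem applies to (B.1). It yields
$$w^{m-1/2}F(w)=\frac{(1/2)_m}{(m-1)!}\int_0^wG(s)\,s^{-1/2}(w-s)^{m-1}\,ds\qquad(0<w<1).$$
Thus $F\in C^{m-1}(0,1)$. If $F\in C^m(0,1)$, then $G=T_mF$ almost everywhere, by (2.2).

Jensen's inequality and (B.2) with $R=1$ give (3.1) almost everywhere, with $V$ in place of $V_{d,q}$. Continuity extends this to all $s$, and we take the infimum over blocks.

For (3.2), fix a unit vector $\theta$. The function $p(r)=h(r\theta)$ is a sum of at most $2q$ exponentials. The set of $r\in[0,1]$ with $p(r)^2\le2\int_0^1p^2$ has measure at least $1/2$. So (2.4) gives
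$$\sup_{0\le r\le R}h(r\theta)^2\le2(2AR)^{4q}\int_0^1h(r\theta)^2\,dr .$$
Hence $\mathbb Eh(z)^2\le2(2AR)^{4q}V$ on $R\mathbb B^d$. Insert this in (B.2) and conclude as before. $\square$

### C. Proof of Proposition 2

Constants $C$ below do not depend on $m$. We use $\sqrt m\le m!/(1/2)_m\le2\sqrt m$.

**Size and unbiasedness.** There are $\delta\in(0,1)$ and a complex neighborhood $U$ of $[0,1]$ such that the right side of (2.3) is holomorphic and bounded for $s\in U$ and $|\zeta|\le\delta$. The identity persists there by analytic continuation. Cauchy's estimate gives
$$|T_mF|\le C\sqrt m\,\delta^{-m}\quad\text{on }U.\tag{C.1}$$

The entire function $\cos\sqrt s$ has negative derivative on $[0,1]$, so it has a holomorphic inverse near $[\cos1,1]$. Thus $g(t)=H_m(\cos t)$, where $H_m$ obeys the bound (C.1) on a fixed Bernstein ellipse around $[\cos1,1]$.

Truncating the Chebyshev series of $H_m$ at degree $N$ leaves a $C^1$ error of at most $C\sqrt m\,\delta^{-m}\vartheta^N$, for a fixed $\vartheta<1$. A polynomial of degree $N$ in $\cos t$ has the form required in Step 2. So $N=O(m)$ suffices.

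Given $\xi$, the block has mean $g(\xi^\top z)$ and variance at most $\|r\|_1^2\le1$. By (2.1) it is unbiased. With $w=\|z\|^2$,
$$\mathbb Eh(z)^2\le1+\mathbb E\,|T_mF(w\xi_1^2)|^2.\tag{C.2}$$

**The two domains.** For $\sigma\in\{0,1\}$, put
$$\Omega^\sigma_\Lambda=\Big\{\frac s{1-\zeta}:\ 0<s<1,\ |\zeta|<\frac{(1-s)^{\sigma/2}}\Lambda\Big\}.\tag{C.3}$$
Since $\zeta=1-s/w$, we have $\Omega_\Lambda^0=\mathcal C_\Lambda$.

We claim that $\Omega_\Lambda^1=\mathcal O_\Lambda$. With $c=\sqrt{1-\Lambda^{-2}}$, membership in $\Omega^1_\Lambda$ means that $|w-s|^2<(1-c^2)(1-s)|w|^2$ for some $s>0$; this inequality already forces $s<1$. Equivalently,
$$s^2-\big(2\operatorname{Re}w-(1-c^2)|w|^2\big)s+c^2|w|^2<0 .$$
A positive solution exists exactly when $2\operatorname{Re}w-(1-c^2)|w|^2>2c|w|$, that is, when $|w-1|^2<(1-c|w|)^2$. Since $|w-1|\ge c|w|-1$, this says that $w\in\mathcal O_\Lambda$.

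An extension of $F$ to either domain agrees with its extension to a small disc about $0$, because their intersection is convex and contains a real interval.

**Part (i).** Choose $\Lambda_0<\Lambda$ such that $F$ extends to $\mathcal O_{\Lambda_0}$. The points $s/(1-\zeta)$ with $0\le s\le1$ and $|\zeta|\le\sqrt{1-s}/\Lambda$ form a compact subset of $\mathcal O_{\Lambda_0}\cup\{0\}$. Cauchy's estimate in (2.3), together with (C.1), gives
$$|T_mF(s)|^2\le Cm\min\Big\{\frac{\Lambda^2}{1-s},\ \delta^{-2}\Big\}^m\le Cm\,\Lambda^{2m}(1-s)^{-(m-1)} .$$
Also $\mathbb E(1-\xi_1^2)^{-(m-1)}=2(1/2)_m/(m-1)!\le2\sqrt m$. Now apply (C.2).

**Part (ii).** Work in dimension $2a$, where $a=m+\frac12$. By (G1), the last term of (C.2) equals $\sum_nN_{2n}I_n^2$, where
$$I_n=\mathbb E\big[T_mF(w\xi_1^2)\,P_{2n}(\xi_1)\big].$$
Rodrigues' formula and integration by parts give the moments
$$\mathbb E\big[\xi_1^{2j}P_{2n}(\xi_1)\big]=\frac{(1/2)_j\ j(j-1)\cdots(j-n+1)}{(a)_{j+n}} .$$
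Since $T_ms^j=\frac{(a)_j}{(1/2)_j}s^j$, it follows that, with $B_{a,0}=1$,
$$I_n=\frac1{(a)_n}\,\mathbb E\big[(wB_{a,n})^nF^{(n)}(wB_{a,n})\big].$$
This holds first for monomials, and then for $F$ by density in $C^{\max(m,n)}[0,1]$. So $|I_n|\le n!\,\beta_n/(a)_n$. The stated bound follows from
$$N_{2n}\le\frac{2(2a-1)_{2n}}{(2n)!}\le\frac{2\cdot4^n(a)_n^2}{(2n)!}\le2(2n+1)\frac{(a)_n^2}{n!^2}.$$

If $F$ is bounded and holomorphic on $|w-1|<1+\delta'$, apply Cauchy's estimate on the disc of radius $w+\delta'$ about $w\in[0,1]$. It gives $\beta_n\le C(1+\delta')^{-n}$.

**Part (iii).** Choose $\Lambda_0<\Lambda$ such that $F$ extends to $\mathcal C_{\Lambda_0}$. The points $s/(1-\zeta)$ with $0\le s\le1$ and $|\zeta|\le1/\Lambda$ form a compact subset of $\mathcal C_{\Lambda_0}\cup\{0\}$. Cauchy's estimate for (2.3) and for its $s$-derivative gives $\|g\|_{C^1}\le C\sqrt m\,\Lambda^m$. By (3.3), $|h|\le\|g\|_{C^1}$. $\square$

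### D. Proof of Theorem 1

Put $\sigma=0$ in the setting of (i), and $\sigma=1$ in that of (ii).

**Parts (i) and (ii).** Suppose $\Gamma<\Lambda<\infty$. Then $\Lambda>1$, since $V_{d,q}\ge\|F\|_\infty^2$. Also $V_{d,q_d}$ is finite for large $d$, so $F\in C^\infty(0,1)$ by Proposition 1.

Use (3.1) if $\sigma=1$. If $\sigma=0$, use (3.2) with $R=d/q_d\to\infty$, for which $R^3(2AR)^{4q_d}(1-R^{-2})^{-d}=e^{o(d)}$. Together with monotonicity in $d$, this gives
$$|T_mF(s)|^2\le e^{o(d)}(1-s)^{-\sigma m}\,V_{d,q_d}\tag{D.1}$$
whenever $d-(2m+5)$ is nonnegative and bounded. The estimate is uniform for $s$ in compact subsets of $(0,1)$.

Take $d=2m+5$ and apply (2.2). Locally uniformly in $y>1$,
$$|\phi^{(m)}(y)|\le C\,m!\,r(y)^{-m},\qquad r(y)=\frac y\Lambda\Big(1-\frac1y\Big)^{\sigma/2}.$$
By Taylor's theorem, $\phi$ is real analytic on $(1,\infty)$, and its series at $y$ converges on the disc of radius $r(y)$.

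Each series agrees with $\phi$ wherever its disc meets $(1,\infty)$. If two discs meet, their intersection is convex and contains an interval of $(1,\infty)$. The series therefore define a single holomorphic function on the union of the discs.

This union lies in the right half-plane. By (C.3), its image under $y\mapsto1/y$ is $\Omega^\sigma_\Lambda$. So $w^{-1/2}\phi(1/w)$ extends $F$ to $\Omega_\Lambda^\sigma$. Letting $\Lambda\downarrow\Gamma$ proves both lower bounds.

**Part (iii).** There is nothing to prove if the relevant rate is infinite. Otherwise $F$ is holomorphic near $[0,1]$, and Proposition 2(iii) or 2(i) gives the matching upper bound.

**Part (iv).** A meromorphic function is holomorphic on a domain exactly when the domain contains none of its poles. This gives the two formulas.

Let $\Lambda_*$ be the relevant rate. It remains to show that $\liminf V_{d,q_d}^{1/d}\ge\Lambda_*$, and we may assume $\Lambda_*>1$. Fix $1<\Lambda<\Lambda_*$. Then $F$ has a pole in $\Omega^\sigma_\Lambda$. So, for some $s\in(0,1)$, the function $\Psi(\zeta)$ in (2.3) has radius of convergence $r<(1-s)^{\sigma/2}/\Lambda$.

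The function $\Psi$ is meromorphic in the unit disc. Multiply it by a polynomial, of degree $L$ say, so that the product has just one pole in $|\zeta|\le r$, and that pole is simple. The $n$th Taylor coefficient of the product has modulus asymptotic to a positive multiple of $r^{-n}$. It is also a fixed linear combination of the coefficients of $\Psi$ with indices $n-L,\dots,n$. Hence, for some $c>0$ and all large $n$,
$$\max_{n-L\le m\le n}|T_mF(s)|\ge c\,r^{-n}.$$
Take $n=\lfloor(d-5)/2\rfloor$. Then (D.1) gives $V_{d,q_d}\ge e^{-o(d)}\Lambda^d$. Letting $\Lambda\uparrow\Lambda_*$ completes the proof. $\square$
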